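# Learning Massart Halfspaces from Nearly Linearly Many Samples, With or Without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distribution-free PAC learning of halfspaces in $\mathbb R^d$ under Massart noise of rate at most $\eta$. We give a polynomial-time algorithm that reaches error $\eta+\epsilon$ from $\widetilde O(d\epsilon^{-2})$ samples. It needs no margin, and its sample size does not depend on the bit complexity of the data. This answers a question of Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST24]. Earlier efficient learners used $\widetilde O((\epsilon\gamma)^{-2})$ samples under a margin $\gamma$, or a large polynomial in $d/\epsilon$ without one. Our margin-free learner is improper. Under a margin we also give a proper learner that uses $\widetilde O(d\log(1/\gamma)\epsilon^{-2})$ samples.

## 1 Introduction

This paper concerns the number of examples that an efficient algorithm needs to learn a halfspace from noisy labels. We write $h_w(x):=\mathrm{sign}(w\cdot x)$ and work in the following model [MN06].

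**Definition 1 (Massart halfspace model).** Let $\eta\in[0,\frac12]$. A distribution $D$ on $\mathbb R^d\times\{\pm1\}$ is an *$\eta$-Massart instance* if some halfspace $h^\star$, possibly affine, satisfies $\Pr[y\ne h^\star(x)\mid x]\le\eta$ almost surely. The instance has *margin* $\gamma\in(0,1)$ if $h^\star=h_{w^\star}$ for a unit vector $w^\star$, and almost surely $\|x\|\le1$ and $|w^\star\cdot x|\ge\gamma$.

The goal is zero-one loss at most $\eta+\epsilon$. Statistical query (SQ) lower bounds indicate that efficient algorithms cannot in general do better [DK22, NT22].

The first polynomial-time learner is due to [DGT19]. The best sample bound known is $\widetilde O(\gamma^{-2}\epsilon^{-2})$, proved by [CKST24] and independently by [DZ24]. Here $\gamma^{-2}$ plays the role of the dimension, but it can be far larger than $d$. Even on the Boolean cube, margins can be exponentially small.

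Without a margin, the known sample bounds are large polynomials in $d/\epsilon$ [DKT21, DTK23], although the VC dimension is only $d+1$. This gap led [CKST24] to pose the following problem.

> *Can Massart halfspaces be learned in polynomial time from about $d\epsilon^{-2}$ samples, however small the margin is?*

### 1.1 Our results

We show that they can. We first state a proper learner for the setting of [CKST24], and then remove the margin altogether.

**Halfspaces with a margin.** Our first result makes the dependence on the margin logarithmic.

**Theorem 1 (Informal, see Theorem 3).** *For an $\eta$-Massart instance with margin $\gamma$, there is an algorithm that returns $w$ with $\ell_{0\text{-}1}(h_w)\le\eta+\epsilon$ with probability $0.99$. It uses $O(d\epsilon^{-2}\log\frac2\gamma\log\frac2\epsilon)$ samples and $\mathrm{poly}(d,\frac1\epsilon,\log\frac1\gamma)$ time.*

Up to logarithmic factors, this improves on [CKST24, DZ24] whenever $d\ll\gamma^{-2}$. It also contains their sample bound. A random projection to $O(\gamma^{-2}\log\frac{2}{\epsilon\gamma})$ dimensions preserves a margin of $\Omega(\gamma)$ outside a set too small to appear in the sample [AV99], and Theorem 1 can then be applied in the projected space.

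**Halfspaces without a margin.** Our main result assumes nothing about the marginal of $x$.

**Theorem 2 (Informal, see Theorem 4).** *For any $\eta$-Massart instance, there is a polynomial-time algorithm that uses $\widetilde O(d\epsilon^{-2})$ samples and, with probability $0.99$, returns an efficiently evaluable classifier $h$ with $\ell_{0\text{-}1}(h)\le\eta+\epsilon$.*

The $\widetilde O$ hides only powers of $\log(d/\epsilon)$. Neither algorithm needs to know $\eta$. To our knowledge, both bounds are new even for random classification noise (RCN), where every label is flipped with probability exactly $\eta$.

Linear dependence on $d$ is necessary even without noise. There is also evidence for the exponent of $\epsilon$: efficient SQ algorithms need $\widetilde\Omega(\sqrt d\,\epsilon^{-2})$ samples already under RCN with Gaussian marginals [DDK+23].

| Source | Needs a margin | Proper | Sample complexity |
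|---|---|---|---|
| [DGT19] | yes | no | $\gamma^{-3}\epsilon^{-5}$ |
| [CKMY20] | yes | yes | $\gamma^{-4}\epsilon^{-3}$ |
| [CKST24, DZ24] | yes | yes | $\gamma^{-2}\epsilon^{-2}$ |
| **Theorem 1** | yes | yes | $d\log(1/\gamma)\,\epsilon^{-2}$ |
| [CKMY20] | no | yes | $\mathrm{poly}(d,b,1/\epsilon)$ |
| [DKT21, DTK23] | no | no | $\mathrm{poly}(d/\epsilon)$ |
| **Theorem 2** | no | no | $d\epsilon^{-2}$ |

*Table 1: Polynomial-time learners for Massart halfspaces, up to logarithmic factors. Here $b$ is the bit complexity of the examples.*

### 1.2 Technical overview

**Learning with a margin.** The algorithms of [CKST24, DZ24] take gradient steps on the Leaky-ReLU loss, weighting each example by about $(|w\cdot x|+\gamma)^{-1}$. The weights can reach $\gamma^{-1}$, which causes the factor $\gamma^{-2}$.

We keep the loss, but run exponential weights over the unit ball. We replace the padding $\gamma$ by a multiple of the standard deviation of $u\cdot x$ under the current log-concave density. A typical $u$ then incurs a loss of nearly constant size.

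The difficulty is that $w^\star$ need not be typical, so its losses may be large and noisy. Let $B\approx d\log(1/\gamma)$. While a neighborhood of the target has mass $e^{-O(B)}$, log-concave tails keep the target within $O(B)$ standard deviations. Its losses have negative drift, so their sum stays below $\widetilde O(B/\epsilon)$. With step size $\widetilde\Theta(\epsilon)$, this is enough to keep the mass at $e^{-O(B)}$, which closes the induction.

**Learning without a margin.** A Forster transform guarantees a large margin for only about a $1/d$ fraction of the points. Classifying those points and recursing, as in [DKT21], takes at least $d$ rounds. Drawing fresh samples in every round therefore costs at least $d^2$ samples.

We use one sample of size $n$ for all $d$ rounds, and limit the influence of each label on the run. In each round, a Forster transform rescales the active points so that all leverage scores are $O(d/n)$. Let $P$ be the projection onto the space of rescaled linear functions on the sample. Entropy regularization gives a vector $z$ in this space with $\|z\|_1\le1$ and nearly maximal correlation with the labels.

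We add $z$ to the output, but later rounds never see it. They see only one random signed basis vector $\xi$ with mean $z$. Our key estimate (Lemma 6) bounds the information that $\xi$ carries about label $i$ by a multiple of $\mathbf E(P\xi)_i^2$. Since $(P\xi)_i^2$ is determined by what later rounds see, we can retire points that have spent their budget without leaking anything more. Only a constant fraction of the points retire in $d$ rounds.

The result is a predictor with correlation nearly $1-2\eta$ on a $1/O(\log n)$ fraction of the points. Polylogarithmically many such stages suffice.

### 1.3 Related work

The closest works are [CKST24, DZ24] for margin halfspaces and [DKT21, DTK23] for general halfspaces. The margin-based approach was recently extended to drifting targets [MCDD26], again with polynomial dependence on $1/\gamma$.

We borrow several tools. The Leaky-ReLU loss comes from [Byl94, DGT19], and inverse-margin reweighting from [CKMY20, CKST24, DZ24]. Sampling-based cutting-plane methods appear in [BV04], and log-concave weights were used for corruption-robust search in [PPS22]. Chaining predictors that may abstain follows [DGT19, DKT21]. Forster transforms also underlie the nearly linear query bounds of [HKLM20] for noiseless point location.

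Our sample reuse draws on differential privacy. We use the principle that privacy controls adaptive overfitting [DFH+15, BNS+16], and a constrained form of the exponential mechanism [MT07]. Charging each point separately follows private set cover [GLM+10] and individual privacy filters [FZ21]. The reverse martingale argument in Lemma 10 is from [ACSZ23].

### 1.4 Limitations and open problems

Our running times are polynomial but much larger than that of [CKST24], and we do not improve their sample bound when $d\gtrsim\gamma^{-2}$. The classifier of Theorem 2 stores its training data and solves convex programs at prediction time. We do not know whether a proper margin-free learner can match its sample complexity. A gap also remains between $d\epsilon^{-2}$ and the SQ lower bound of $\sqrt d\,\epsilon^{-2}$.

## 2 Preliminaries

Let $\mathbb B^d$ be the Euclidean unit ball, $t_+:=\max(t,0)$, and $\beta:=1-2\eta$. Definition 1 says that $\mathbf E[y\,h^\star(x)\mid x]\ge\beta$. Throughout, $\epsilon,\delta\in(0,1)$.

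For a possibly randomized predictor $h$ with values in $[-1,1]$, define
$$\mathrm{cor}(h):=\mathbf E[y\,h(x)],\qquad \mathrm{cov}(h):=\mathbf E|h(x)|.$$
If $h$ is $\pm1$-valued, then $\ell_{0\text{-}1}(h):=\Pr[h(x)\neq y]=\frac12(1-\mathrm{cor}(h))$.

We use three published results.

**Fact 1 ([LV07, Section 5]).** *Linear images of log-concave distributions are log-concave. If a real random variable $Y$ has a log-concave density, that density is at most $\mathrm{Var}(Y)^{-1/2}$, and $\Pr[|Y|\ge r\sqrt{\mathbf EY^2}]\le e^{1-r}$ for all $r\ge0$.*

The density bound implies $\mathbf E|Y|\ge\frac14\sqrt{\mathrm{Var}(Y)}$.

Suppose a distribution has mean $\mu$ and covariance $\Sigma$. We call $(\hat\mu,\hat\Sigma)$ a *$\zeta$-estimate* of it if $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\zeta$ and $\frac14\Sigma\preceq\hat\Sigma\preceq4\Sigma$.

**Fact 2 (Log-concave sampling and rounding [LV06, LV07]).** *Let $F:\mathbb B^d\to\mathbb R$ be convex and $G$-Lipschitz, given by an evaluation oracle. A $\zeta$-estimate of the density proportional to $e^{-F}$ can be computed with probability $1-\delta$ in time $\mathrm{poly}(d,\log(2+G),1/\zeta,1/\delta)$.*

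**Fact 3 (Forster transform [DKT21, Theorem 1.4]).** *Let $S\subset\mathbb Z^d\setminus\{0\}$ be finite and $\zeta>0$. In time polynomial in the input length and $\log(1/\zeta)$, one can compute a nonzero subspace $V$ containing at least a $\dim(V)/d$ fraction of $S$, and an invertible linear map $A:V\to V$, such that*
$$\Big\|\frac1{|S\cap V|}\sum_{x\in S\cap V}\frac{(Ax)(Ax)^\top}{\|Ax\|^2}-\frac{I_V}{\dim V}\Big\|_{\mathrm{op}}\le\zeta .$$

Scaling points by positive integers extends Fact 3 to multisets of rational points.

Both of our algorithms end with the following step.

**Lemma 1 (Hypothesis selection).** *Suppose one of $k$ given randomized $\pm1$-valued classifiers has correlation at least $\beta-\epsilon$. Using $O(\epsilon^{-2}\log\frac{2k}{\epsilon\delta})$ fresh samples, we can efficiently choose one of them and fix its coins so that, with probability $1-\delta$, its loss is at most $\eta+\epsilon$.*

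*Proof.* The good classifier has expected loss at most $\eta+\epsilon/2$. By Markov's inequality, a random setting of its coins has loss at most $\eta+3\epsilon/4$ with probability at least $\epsilon/5$. Draw $O(\epsilon^{-1}\log\frac2\delta)$ settings for each classifier. Estimate all their losses to within $\epsilon/8$ using Hoeffding's inequality, and return the best. ∎

## 3 Massart halfspaces with a margin

In this section $D$ has margin $\gamma$. Section 3.1 constructs the reweighting, and Section 3.2 analyzes the iterative method. For a small absolute constant $c>0$, set
$$K:=8\sqrt{2\ln\tfrac{32}\epsilon},\quad \zeta:=\frac{\epsilon}{32K},\quad\lambda:=\frac{c\epsilon}{K^2},\quad B:=d\ln\tfrac4\gamma+\ln10,\quad T:=\Big\lceil\frac{9B}{\lambda\epsilon}\Big\rceil .$$

### 3.1 An adaptive reweighting

Let $\psi(t):=\mathbf E_{g\sim N(0,1)}\mathrm{sign}(t+g)$. Given $(\hat\mu,\hat\Sigma)$ and $x\ne0$, put $m:=\hat\mu\cdot x$ and $s:=(x^\top\hat\Sigma x)^{1/2}$, and define
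$$\bar h(x):=\mathbf E_{v\sim N(\hat\mu,\hat\Sigma/K^2)}\,h_v(x)=\psi(Km/s),\qquad a(x):=\frac{\psi(Km/s)}{m}.\tag{1}$$
At $m=0$ we define $a(x)$ by continuity. The next lemma shows that the weight $a(x)$ makes a random linear function behave like the random halfspace $h_v$.

**Lemma 2 (Reweighting).** *Let $(\hat\mu,\hat\Sigma)$ be a $\zeta$-estimate of a log-concave density $\pi$. Fix $x\neq0$, and let $Y:=a(x)\,u\cdot x$ for $u\sim\pi$. Then*
$$|\mathbf EY-\bar h(x)|\le\frac\epsilon{16},\qquad \mathbf E|Y|\ge1-\frac\epsilon8,\qquad \mathbf EY^2\le9K^2 .$$

*Proof.* Let $\sigma^2:=\mathrm{Var}(u\cdot x)$, so that $\sigma/2\le s\le2\sigma$. The function $\psi(t)/t$ is even, positive, at most $1$, and decreasing in $|t|$. Hence $0<a(x)\le K/s\le2K/\sigma$.

Since $\bar h(x)=a(x)m$, we get $|\mathbf EY-\bar h(x)|\le a(x)\zeta\sigma\le\epsilon/16$. We also get $\mathbf EY^2\le4K^2+4\le9K^2$.

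For the remaining claim, note that $\psi(K/8)\ge1-2e^{-K^2/128}=1-\epsilon/16$. If $|m|\ge s/8$, then $\mathbf E|Y|\ge|\bar h(x)|-\epsilon/16\ge1-\epsilon/8$. Otherwise $a(x)\ge8\psi(K/8)/s$, while Fact 1 gives $\mathbf E|u\cdot x|\ge\sigma/4\ge s/8$. So $\mathbf E|Y|\ge\psi(K/8)$. ∎

### 3.2 The proper learner

> **Algorithm 1.** Input: a parameter $\tilde\beta\in[0,1]$. For $t=1,\dots,T$:
>
> 1. Let $\pi_t$ be the density on $\mathbb B^d$ proportional to $\exp(-\lambda\sum_{s<t}\ell_s(u))$.
> 2. Compute a $\zeta$-estimate $(\hat\mu_t,\hat\Sigma_t)$ of $\pi_t$, with failure probability $\frac1{10T}$. Define $\bar h_t$ and $a_t$ by (1).
> 3. Record the randomized classifier $h_v$, $v\sim N(\hat\mu_t,\hat\Sigma_t/K^2)$, as a candidate.
> 4. Draw $(x_t,y_t)\sim D$. If $a_t(x_t)>36KB/\gamma$, stop.
> 5. Set $\ell_t(u):=a_t(x_t)\big(\tilde\beta|u\cdot x_t|-y_t\,u\cdot x_t\big)$.

Each $\ell_t$ is convex and $(72KB/\gamma)$-Lipschitz, so Fact 2 implements step 2. Let $u_0:=w^\star/2$. We track
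$$Z_t:=\mathbf E_{u\sim\mathrm{unif}(\mathbb B^d)}\exp\Big(-\lambda\sum_{s<t}\ell_s(u)\Big),\qquad A_t:=\sum_{s<t}\ell_s(u_0).$$

**Lemma 3 (The target stays in range).** *If $\lambda A_t\le B$, then $Z_t\ge10e^{-2B}$. If in addition $Z_t\le10$ and the estimate in round $t$ is valid, then $a_t(x)|u_0\cdot x|\le18KB$ for all $x\in\mathbb B^d$ with $|w^\star\cdot x|\ge\gamma$.*

*Proof.* Let $Q\subset\mathbb B^d$ be the ball of radius $\gamma/4$ around $u_0$. For $u\in Q$ and $x$ as in the statement, $|u\cdot x-u_0\cdot x|\le\frac12|u_0\cdot x|$. So each $\ell_s$ is linear on $Q$, with average $\ell_s(u_0)$. Jensen's inequality gives
$$Z_t\,\pi_t(Q)\ge(\gamma/4)^de^{-\lambda A_t}\ge10e^{-2B},$$
which proves the first claim.

If $Z_t\le10$, then $\pi_t(Q)\ge e^{-2B}$. Let $r:=a_t(x)|u_0\cdot x|$. On $Q$, the variable $Y$ of Lemma 2 satisfies $|Y|\ge r/2$. Fact 1 therefore gives $e^{-2B}\le e^{1-r/(6K)}$, and so $r\le6K(1+2B)\le18KB$. ∎

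**Lemma 4.** *Suppose $\beta-\frac\epsilon2\le\tilde\beta\le\beta-\frac\epsilon4$. With probability at least $0.7$, Algorithm 1 records a candidate with correlation greater than $\beta-\epsilon$.*

*Proof.* Call round $t$ *regular* if $Z_t\le10$, $\lambda A_t\le B$, its estimate is valid, and $\mathrm{cor}(\bar h_t)\le\beta-\epsilon$. This is determined before $(x_t,y_t)$ is drawn. By Lemma 3, the algorithm does not stop in a regular round. Let $t^\star$ be the first round that is not regular, or $T+1$ if there is none. We bound the change in $Z_t$ and $A_t$ in a regular round, conditioned on the past.

*The change in $Z_t$.* Lemma 2 gives
$$\mathbf E_{u\sim\pi_t}\ell_t(u)\ge\tilde\beta-\tfrac{3\epsilon}{16}-y_t\bar h_t(x_t).$$
The expectation of the right side over $(x_t,y_t)$ is at least $5\epsilon/16$.

Since $|\ell_t|\le2|Y|$, Fact 1 gives $\Pr_{\pi_t}[|\ell_t|\ge6Kr]\le e^{1-r}$. As $\lambda\le\frac1{12K}$, it follows that $\mathbf E_{\pi_t}[\ell_t^2e^{\lambda|\ell_t|}]=O(K^2)$. Using $e^{-v}\le1-v+v^2e^{|v|}$ and taking $c$ small,
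$$\mathbf E[Z_{t+1}/Z_t]=\mathbf E\,\mathbf E_{\pi_t}e^{-\lambda\ell_t}\le1-\tfrac{5}{16}\lambda\epsilon+O(\lambda^2K^2)\le e^{-\lambda\epsilon/4}.$$

*The change in $A_t$.* We have $\ell_t(u_0)=r\,(\tilde\beta-y_th^\star(x_t))$, where $r=a_t(x_t)|u_0\cdot x_t|\le18KB$. Given $x_t$, its mean is at most $-r\epsilon/4$. For $\theta:=\epsilon/(36KB)$, Hoeffding's lemma gives
$$\mathbf E[e^{\theta\ell_t(u_0)}\mid x_t]\le\exp(-\theta r\epsilon/4+\theta^2r^2/2)\le1 .$$

*Conclusion.* The processes $Z_te^{\lambda\epsilon(t-1)/4}$ and $e^{\theta A_t}$, stopped at $t^\star$, are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, with probability at least $0.7$ both stay below $10$ and all estimates are valid. On this event,
$$Z_{t^\star}\le10e^{-\lambda\epsilon(t^\star-1)/4},\qquad \lambda A_{t^\star}\le\frac{\lambda\ln10}{\theta}\le B .$$
Lemma 3 then gives $t^\star-1\le8B/(\lambda\epsilon)<T$. So round $t^\star$ takes place and meets the first three conditions of regularity. It must violate the fourth. ∎

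**Theorem 3 (Proper learning with a margin).** *Let $D$ be an $\eta$-Massart instance with margin $\gamma$. Given $\epsilon,\delta,\gamma$, one can find $w$ such that $\ell_{0\text{-}1}(h_w)\le\eta+\epsilon$ with probability at least $1-\delta$, using*
$$O\Big(\frac{d\,\log\frac2\gamma\,\log\frac2\epsilon\,\log\frac2\delta}{\epsilon^2}\Big)\text{ samples and }\mathrm{poly}\Big(d,\frac1\epsilon,\log\frac1\gamma,\log\frac1\delta\Big)\text{ arithmetic operations.}$$

*Proof.* Run Algorithm 1 for every multiple $\tilde\beta$ of $\epsilon/4$ in $[0,1]$, using the same $T$ samples. Repeat this $O(\log\frac2\delta)$ times with fresh samples. Add the candidate $h_v$ with $v\sim N(0,I)$, which has correlation $0$.

If $\beta\le\epsilon$, the added candidate has correlation at least $\beta-\epsilon$. Otherwise some $\tilde\beta$ satisfies the hypothesis of Lemma 4, so such a candidate exists with probability $1-\delta/2$. Now apply Lemma 1. The sample bound follows from $T=O(BK^2\epsilon^{-2})$. ∎

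## 4 Massart halfspaces without a margin

We now prove Theorem 2. Sections 4.1 and 4.2 work with a fixed set of points, and Section 4.3 passes to the distribution. Examples are given as rational vectors. We describe the algorithm with exact Gaussians and exact convex optimization, and treat finite precision in Appendix A.

Append a coordinate equal to $1$ to each example, and rename $d+1$ as $d$. All points are now nonzero. By slightly shifting the threshold of $h^\star$, every finite list of points admits a vector $w$ with
$$h^\star(x_i)\,(w\cdot x_i)>0\quad\text{for all }i.\tag{2}$$

Fix $x_1,\dots,x_n$ and $L\ge\ln(2n)$, and set
$$\tau:=\frac{8d}n,\qquad\rho:=\sqrt{\tau L},\qquad\lambda:=\frac\rho\tau,\qquad\kappa:=80\rho L,\qquad\alpha:=\frac1{176L}.$$
In Sections 4.1 and 4.2 we assume $\kappa\le1$. Then $L\ge1$ and $2/n\le\tau\le\rho\le1/80$.

### 4.1 A stable sampling step

We first restate the Forster transform in terms of leverage scores.

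**Lemma 5 (Small leverage scores).** *Given $R\subseteq[n]$ with $|R|\ge n/2$, we can compute in polynomial time a nonzero vector $c\in\mathbb Q_{\ge0}^n$, supported on $R$, with the following property. The orthogonal projection $P$ onto*
$$W:=\{(c_i\,u\cdot x_i)_{i\in[n]}:u\in\mathbb R^d\}$$
*satisfies $\|Pe_i\|^2=P_{ii}\le\tau$ and $|P_{ij}|\le\tau$ for all $i,j$.*

*Proof.* Apply Fact 3 to $(x_i)_{i\in R}$ with $\zeta=\frac1{2d}$. For $i\in R$ with $x_i\in V$, choose $c_i$ so that $v_i:=c_iAx_i$ has squared norm in $[1,2]$. For all other $i$, let $c_i=0$ and $v_i=0$.

Then $\sum_iv_iv_i^\top\succeq\frac{|R|}{2d}I_V\succeq\frac n{4d}I_V$, and $W=\{(u\cdot v_i)_i:u\in V\}$. Hence $P_{ii}=v_i^\top(\sum_jv_jv_j^\top)^{-1}v_i\le8d/n$. Finally, $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}$. ∎

Let $(W,P)$ be as in Lemma 5, or let $W=\{0\}$ and $P=0$. Let $\mathcal P$ be the polytope of distributions $p$ on $\Omega:=\{\pm e_1,\dots,\pm e_n\}$ such that
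$$p(\xi)\ge n^{-2}\ \text{ for all }\xi\in\Omega,\qquad \mathbf E_{\xi\sim p}\,\xi\in W .$$
It contains the uniform distribution. For $v\in\mathbb R^n$, define
$$p^v:=\arg\max_{p\in\mathcal P}\ \mathbf E_{\xi\sim p}\big[\lambda\,v\cdot\xi-\ln p(\xi)\big],\qquad z^v:=\mathbf E_{\xi\sim p^v}\,\xi,\qquad\bar p^{\,v}:=\mathbf E_{g\sim N(0,I_n)}\,p^{v+g}.$$
The maximizer is unique by strict concavity. We have $z^v\in W$, $\|z^v\|_1\le1$, and $p^v=p^{Pv}$.

**Lemma 6 (Accuracy and stability of one step).** *Let $y,y'\in[-1,1]^n$ differ only in coordinate $i$.*

1. *For all $g\in\mathbb R^n$ and all $z\in W$ with $\|z\|_1\le1$, we have $y\cdot z^{y+g}\ge y\cdot z-2\rho-2\|Pg\|_\infty$.*
2. *For all $\xi\in\Omega$, we have $|\ln\bar p^{\,y}(\xi)-\ln\bar p^{\,y'}(\xi)|\le4\rho$.*
3. *$\mathrm{KL}(\bar p^{\,y}\,\|\,\bar p^{\,y'})\le4\rho^2\,\mathbf E_{\xi\sim\bar p^{\,y}}\big[((P\xi)_i/\tau)^2\big]$.*

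*Proof.* (1) Take a distribution on $\Omega$ with mean $z$, and mix in the uniform distribution with weight $2/n$. The result lies in $\mathcal P$ and has mean $(1-\frac2n)z$. Entropies on $\Omega$ lie in $[0,L]$, and $L/\lambda=\rho$. Therefore
$$(y+g)\cdot z^{y+g}\ge(1-\tfrac2n)(y+g)\cdot z-\rho .$$
Every $z'\in W$ with $\|z'\|_1\le1$ satisfies $|g\cdot z'|=|Pg\cdot z'|\le\|Pg\|_\infty$. The claim follows since $2/n\le\rho$.

(2) Let $\phi(v):=p^v(\xi)\in[n^{-2},1]$ and $F(v):=\mathbf E\phi(v+g)$. Then $\nabla F(v)=\mathbf E[g\,\phi(v+g)]$. So $\nabla\ln F(v)$ is the mean of a probability measure $\nu$ whose density with respect to $N(0,I_n)$ is at most $n^2$. For a unit vector $u$ and $s=2\sqrt L$, Jensen's inequality gives
$$\mathbf E_\nu[u\cdot g]\le\tfrac1s\ln\mathbf E_\nu e^{s\,u\cdot g}\le\tfrac1s\ln(n^2e^{s^2/2})\le2\sqrt L .$$
Thus $\ln F$ is $2\sqrt L$-Lipschitz. Now use $F(v)=F(Pv)$ and $\|P(y-y')\|\le2\sqrt\tau$.

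(3) Fix $g$, and write $p:=p^{y+g}$ and $p':=p^{y'+g}$. First-order optimality of $p$ over the convex set $\mathcal P$ says that
$$\sum_\xi(p'(\xi)-p(\xi))\big(\lambda(y+g)\cdot\xi-\ln p(\xi)\big)\le0 .$$
Add the corresponding inequality for $p'$. Since both means lie in $W$, we obtain
$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\le\lambda(y-y')\cdot(z^{y+g}-z^{y'+g})=\mathbf E_p\,\chi-\mathbf E_{p'}\,\chi,\tag{3}$$
where $\chi(\xi):=\lambda(y_i-y_i')(P\xi)_i$. Note that $|\chi(\xi)|\le2\rho|(P\xi)_i|/\tau\le1$.

The variational formula for KL divergence gives $-\mathbf E_{p'}\chi-\mathrm{KL}(p'\|p)\le\ln\mathbf E_pe^{-\chi}$. Combining this with (3),
$$\mathrm{KL}(p\|p')\le\mathbf E_p\chi+\ln\mathbf E_pe^{-\chi}\le\mathbf E_p[\chi+e^{-\chi}-1]\le\mathbf E_p\chi^2 .$$
Average over $g$ and use the joint convexity of KL divergence. ∎

### 4.2 Reusing one sample for $d$ rounds

> **Algorithm 2.** Input: points $x_1,\dots,x_n$, labels $y\in[-1,1]^n$, and $L$. Set $R_1:=[n]$. For $t=1,\dots,d$:
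>
> 1. If $|R_t|\ge n/2$, obtain $c_t,W_t,P_t$ by applying Lemma 5 to $R_t$. Otherwise set $W_t:=\{0\}$ and $P_t:=0$.
> 2. Draw $g_t\sim N(0,I_n)$. With respect to $W_t$, set $z_t:=z^{y+g_t}$ and draw $\xi_t\sim p^{y+g_t}$.
> 3. Set $q_t:=P_t\xi_t/\tau\in[-1,1]^n$.
> 4. Form $R_{t+1}$ from $R_t$ by *retiring* each $i$ with $\sum_{s\le t}q_{s,i}^2\ge1$ or $|\sum_{s\le t}q_{s,i}|\ge11L$.
>
> Return $f:=\frac1{22L\tau}\sum_{t=1}^dz_t=\frac{\alpha n}d\sum_{t=1}^dz_t$.

We write $\mathbf E_y$ for expectation over the coins of the algorithm when its label vector is $y$. The objects $R_t,c_t,P_t$ depend only on the points and on $\xi_1,\dots,\xi_{t-1}$. Once $i$ has retired, all later $q_{t,i}$ and $z_{t,i}$ vanish. So for every $i$ we always have
$$\sum_tq_{t,i}^2\le2,\qquad\Big|\sum_tq_{t,i}\Big|\le12L .\tag{4}$$

**Lemma 7 (Few points retire).** *For every $y$, with probability at least $1-n^{-3}$, we have $\|f\|_\infty\le1$ and $|R_t|\ge3n/4$ for all $t$.*

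*Proof.* Given the past and $g_t$, the mean of $q_{t,i}$ is $z_{t,i}/\tau$. Since $e^{v-v^2}\le1+v$ for $|v|\le\frac12$, for either sign we have
$$\mathbf E_y\exp\Big(\sum_t\big[\pm\tfrac12(q_{t,i}-z_{t,i}/\tau)-\tfrac14q_{t,i}^2\big]\Big)\le1 .$$
By (4), Markov's inequality and a union bound, except with probability $2ne^{1/2-5L}\le n^{-3}$,
$$\Big|\sum_tq_{t,i}-\frac1\tau\sum_tz_{t,i}\Big|\le10L\quad\text{for all }i .$$
On this event, (4) gives $\|f\|_\infty\le1$.

Since $\sum_t\|q_t\|^2\le d/\tau=n/8$, at most $n/8$ indices retire by the first rule. An index retired by the second rule has $|\sum_tz_{t,i}|\ge\tau$. Since $\sum_t\|z_t\|_1\le d$, there are at most $d/\tau=n/8$ such indices. ∎

Define the *view* at round $t$ as
$$\mathcal V_t:=\big(\xi_1,\dots,\xi_{t-1},\,P_t(y+g_t)\big).$$
The vector $z_t$ is a function of $\mathcal V_t$, and this function does not depend on $y$. Let $y^{-i}$ denote $y$ with coordinate $i$ set to $0$.

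**Lemma 8 (Stability of the view).** *Let $a=a(\mathcal V_t)\in\mathbb R^n$ be a function of the view with $\|a\|_1\le1$. For every $y\in[-1,1]^n$,*
$$\sum_{i=1}^n\big|\mathbf E_{y^{-i}}[a_i]-\mathbf E_y[a_i]\big|\le3\kappa .$$

*Proof.* Let $y,y'\in[-1,1]^n$ differ only in coordinate $i$. We bound the log-likelihood ratio of $\mathcal V_t$ under $y$ and $y'$, in a run with labels $y$.

Condition on $\xi_1,\dots,\xi_{s-1}$. In the two runs, $\xi_s$ then has laws $\bar p^{\,y}$ and $\bar p^{\,y'}$, both defined with respect to the same $W_s$. Put $r_s:=\ln(\bar p^{\,y}(\xi_s)/\bar p^{\,y'}(\xi_s))$. Lemma 6 gives
$$|r_s|\le4\rho,\qquad \mathbf Er_s\le4\rho^2\,\mathbf Eq_{s,i}^2 .$$
We have $\mathbf Ee^{-r_s}=1$, and $e^{-r}-1+r\ge r^2/3$ for $|r|\le1$. Hence $\mathbf Er_s^2\le3\mathbf Er_s$. It follows that
$$\mathbf Ee^{r_s/(8\rho)}\le1+\big(\tfrac\rho2+\tfrac3{16}\big)\mathbf Eq_{s,i}^2\le1+\tfrac12\mathbf Eq_{s,i}^2 .$$
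Also $\mathbf Ee^{-q_{s,i}^2}\le1-\frac12\mathbf Eq_{s,i}^2$. The AM–GM inequality now yields
$$\mathbf E\exp\Big(\frac{r_s}{16\rho}-\frac{q_{s,i}^2}2\Big)\le1 .$$
Iterating over $s$ and using (4), we get $\mathbf E_y\exp(\sum_{s<t}r_s/(16\rho))\le e$. So $\sum_{s<t}r_s\le64\rho L$ except with probability $e^{1-4L}\le n^{-3}$.

Given $\xi_1,\dots,\xi_{t-1}$, the last entry of the view is a standard Gaussian on $W_t$ shifted by $P_ty$. Its log-likelihood ratio has law $N(\Delta^2/2,\Delta^2)$, where $\Delta=\|P_t(y-y')\|\le2\sqrt\tau$. This ratio is at most $2\tau+2\sqrt{6\tau L}\le7\rho$ except with probability $e^{-3L}\le n^{-3}$.

The total log-likelihood ratio thus exceeds $\kappa$ with probability at most $2n^{-3}$. Therefore every $[0,1]$-valued function $\phi$ of the view satisfies
$$\mathbf E_y\phi\le e^\kappa\,\mathbf E_{y'}\phi+2n^{-3},$$
and the same holds with $y$ and $y'$ exchanged. As $\kappa\le1$, these bounds give $|\mathbf E_{y'}\phi-\mathbf E_y\phi|\le2\kappa\,\mathbf E_y\phi+2n^{-3}$.

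Apply this with $y'=y^{-i}$ to the positive and negative parts of $a_i$, and sum over $i$. The total is at most $2\kappa\,\mathbf E_y\|a\|_1+4n^{-2}\le3\kappa$. ∎

We next predict each label without looking at it. The *leave-one-out prediction* $H_i$ is obtained by running Algorithm 2 with labels $y^{-i}$. It equals $\mathrm{sign}(f_i)$ with probability $\min(1,|f_i|)$, and $0$ otherwise. Define
$$C(y):=\frac1n\sum_iy_i\,\mathbf E_{y^{-i}}H_i,\qquad M(y):=\frac1n\sum_i\mathbf E_{y^{-i}}|H_i| .$$

**Lemma 9 (Leave-one-out guarantee).** *For every $y$, we have $M(y)\le\alpha(1+3\kappa)$. If the labels $y_i\in\{\pm1\}$ are independent, with means $\bar y_i$ satisfying $\bar y_i\,h^\star(x_i)\ge\beta$, then*
$$\mathbf E(\alpha\beta-C(y))_+\le10\alpha\kappa .$$

*Proof.* We have $M(y)\le\frac\alpha d\sum_t\sum_i\mathbf E_{y^{-i}}|z_{t,i}|$. Lemma 8 with $a=(|z_{t,i}|)_i$ proves the first claim.

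Since $|f_i|\le\alpha n$ always, Lemma 7 gives $|\mathbf E_{y^{-i}}H_i-\mathbf E_{y^{-i}}f_i|\le\alpha n^{-2}$. Lemma 8 with $a=z_t$ then gives
$$C(y)\ge\frac\alpha d\sum_t\mathbf E_y[y\cdot z_t]-3\alpha\kappa-\alpha n^{-2}.\tag{5}$$

We compare $z_t$ with the target. Fix $w$ as in (2). If $|R_t|\ge n/2$, let $z_t^\star\in W_t$ be the vector $(c_{t,i}\,w\cdot x_i)_i$ scaled to have $\ell_1$ norm $1$. Then $\bar y\cdot z_t^\star\ge\beta$. If $|R_t|<n/2$, let $z_t^\star:=0$. By Lemma 6(1),
$$(\beta-y\cdot z_t)_+\le\mathbb 1\{|R_t|<n/2\}+\big((\bar y-y)\cdot z_t^\star\big)_++2\rho+2\|P_tg_t\|_\infty .\tag{6}$$

To bound the second term, define
$$a:=z_t^\star\cdot\mathbb 1\{(\bar y-y-g_t)\cdot z_t^\star>0\}.$$
This is a function of $\mathcal V_t$, because $(y+g_t)\cdot z_t^\star=P_t(y+g_t)\cdot z_t^\star$. All reals $u,v$ satisfy $u_+\le u\,\mathbb 1\{u>v\}+|v|$. Hence
$$\big((\bar y-y)\cdot z_t^\star\big)_+\le(\bar y-y)\cdot a+\|P_tg_t\|_\infty .$$
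The quantity $\mathbf E_{y^{-i}}[a_i]$ is independent of $y_i$. So, taking expectations over both labels and coins, Lemma 8 gives
$$\mathbf E[(\bar y-y)\cdot a]=\mathbf E\sum_i(\bar y_i-y_i)\big(\mathbf E_y[a_i]-\mathbf E_{y^{-i}}[a_i]\big)\le6\kappa .$$

Given $P_t$, each coordinate of $P_tg_t$ is a centered Gaussian of variance at most $\tau$. So $\mathbf E\|P_tg_t\|_\infty\le\sqrt{2\tau L}=\sqrt2\rho$. With Lemma 7, the expectation of (6) is at most $n^{-3}+6\kappa+7\rho$. By (5) and the convexity of $t\mapsto t_+$,
$$\mathbf E(\alpha\beta-C(y))_+\le\alpha\,(9\kappa+7\rho+n^{-2}+n^{-3})\le10\alpha\kappa .\qquad∎$$

### 4.3 The margin-free learner

We first turn the leave-one-out guarantee into a predictor for new points. Recall that $\alpha=1/(176L)$ does not depend on $n$.

**Lemma 10 (A predictor that may abstain).** *Let $k\ge0$ and $L\ge\max(1,\ln(2k+2))$. From $k$ samples of an $\eta$-Massart instance, we can construct a randomized polynomial-time predictor $H:\mathbb R^d\to\{-1,0,1\}$ such that, in expectation over the samples,*
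$$\mathbf E\big[(\alpha\beta-\mathrm{cor}(H))_++(\mathrm{cov}(H)-\alpha)_+\big]=O\Big(\alpha\sqrt{\frac{dL^3}{k+1}}\Big).$$

*Proof.* Let $\kappa_0:=320\sqrt{dL^3/(k+1)}$. If $\kappa_0>1$, take $H\equiv0$. Otherwise let $I$ be the set of integers in $[\frac{k+1}2,k+1]$. Every $n\in I$ has $\kappa\le\kappa_0\le1$.

Let $S_1,\dots,S_k$ be the samples. To evaluate $H(x)$:

1. Pick $n\in I$ uniformly at random.
2. Put $S_1,\dots,S_{n-1}$ and $(x,0)$ in uniformly random order.
3. Output the leave-one-out prediction at the position of $x$.

For the analysis, add an independent sample $S_{k+1}$, and write $S_n=(x_n,y_n)$. Let $u_n$ be $y_n$ times the mean prediction at $x_n$ when step 1 picks $n$. Then $u_n\in[-1,1]$ is a function of $S_1,\dots,S_n$ that is symmetric in its first $n-1$ arguments. Moreover,
$$\mathrm{cor}(H)=\frac1{|I|}\sum_{n\in I}\mathbf E[u_n\mid S_1,\dots,S_{n-1}].$$

Let $\mathcal G_n$ be generated by the multiset $\{S_1,\dots,S_n\}$ and by $S_{n+1},\dots,S_{k+1}$. Put $\bar u_n:=\mathbf E[u_n\mid\mathcal G_n]$. By exchangeability, $\bar u_n$ is the average of $C(y)$ over all orderings of $S_1,\dots,S_n$. Lemma 9, applied conditionally on the points, and Jensen's inequality give $\mathbf E(\alpha\beta-\bar u_n)_+\le10\alpha\kappa_0$.

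The variables $u_n-\mathbf E[u_n\mid S_1,\dots,S_{n-1}]$ are martingale differences. The variables $u_n-\bar u_n$ are reverse martingale differences, since $u_n$ is $\mathcal G_{n-1}$-measurable and $\mathcal G_n\subseteq\mathcal G_{n-1}$. Each family is therefore orthogonal, with second moments at most $1$. So
$$\mathbf E\Big|\mathrm{cor}(H)-\frac1{|I|}\sum_{n\in I}\bar u_n\Big|\le\frac2{\sqrt{|I|}}=O(\alpha\kappa_0).$$
This proves the bound on the correlation. For the coverage, repeat the argument with $u_n$ equal to the probability of a nonzero prediction at $x_n$, and with $M$ in place of $C$. ∎

The final algorithm chains these predictors.

> **Algorithm 3.** Input: $\epsilon$ and a batch size $N$. Set $L:=\lceil\ln(2N+2)\rceil$ and $J:=\lceil\alpha^{-1}\ln\frac4\epsilon\rceil$. For $j=1,\dots,J$:
>
> 1. Draw $N$ samples. Keep those on which $H^1,\dots,H^{j-1}$, evaluated with fresh coins, all output $0$.
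> 2. Construct $H^j$ from the kept samples by Lemma 10.
>
> Return the randomized classifier $h$ that outputs the first nonzero value among $H^1(x),\dots,H^J(x)$, or a random sign if there is none.

**Theorem 4 (Learning without a margin).** *Let $D$ be any $\eta$-Massart instance. Given $\epsilon$ and $\delta$, one can find a deterministic classifier whose loss is at most $\eta+\epsilon$ with probability at least $1-\delta$, using*
$$O\Big(\frac d{\epsilon^2}\,\log^4\frac{2d}\epsilon\,\log^3\frac2\epsilon\,\log\frac2\delta\Big)$$
*samples. Training and evaluation take time polynomial in $d$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of the examples.*

*Proof.* We first analyze one run of Algorithm 3. Let $\mu_j$ be the probability that $H^1,\dots,H^{j-1}$ all output $0$ on a fresh example, and let $D_j$ be $D$ conditioned on this event. The filter does not look at the label, so $D_j$ is an $\eta$-Massart instance. Write $\mathrm{cor}_j$ and $\mathrm{cov}_j$ for the correlation and coverage of $H^j$ under $D_j$, and put
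$$e_j:=\mu_j(\alpha\beta-\mathrm{cor}_j)_+,\qquad e_j':=\mu_j(\mathrm{cov}_j-\alpha)_+ .$$
Stages with $\mu_j=0$ contribute zero throughout.

Given the earlier stages, the number $k$ of kept samples is $\mathrm{Bin}(N,\mu_j)$. Given $k$, they are i.i.d. from $D_j$. Since $\mathbf E\frac1{k+1}\le\frac1{N\mu_j}$, Lemma 10 gives $\mathbf E[e_j+e_j']=O(\alpha\sqrt{dL^3/N})$. Hence
$$\mathbf E\sum_{j\le J}(e_j+e'_j)=O\Big(\log\frac2\epsilon\cdot\sqrt{\frac{dL^3}N}\Big)\le\frac\epsilon8$$
for a suitable $N=O(d\epsilon^{-2}\log^3\frac{2d}\epsilon\log^2\frac2\epsilon)$. With probability at least $\frac12$, this sum is at most $\epsilon/4$.

Let $s_j:=\sum_{i\le j}(\alpha\mu_i+e_i')$, with $s_0=0$. Then
$$\mu_{j+1}=1-\sum_{i\le j}\mu_i\,\mathrm{cov}_i\ge1-s_j .$$
So $1-s_{j+1}\le1-s_j-\alpha\mu_{j+1}\le(1-\alpha)(1-s_j)$, and therefore $s_J\ge1-\epsilon/4$. With probability at least $\frac12$, we conclude that
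$$\mathrm{cor}(h)=\sum_j\mu_j\,\mathrm{cor}_j\ge\beta s_J-\sum_j(e_j+e_j')\ge\beta-\frac\epsilon2 .$$

Run Algorithm 3 independently $O(\log\frac2\delta)$ times and apply Lemma 1. Each run uses $NJ$ samples, where $J=O(\log\frac{2d}\epsilon\log\frac2\epsilon)$. Each run calls Algorithm 2 at most $NJ^2$ times, and each evaluation of $h$ calls it at most $J$ times. By Appendix A, every call takes polynomial time. ∎

## A Finite precision

In Algorithm 2, the objects $c_t$, $P_t$, $q_t$ and the retirement thresholds are rational and are computed exactly. Only $g_t$ and $p^{y+g_t}$ need to be approximated.

By Pinsker's inequality, entropy is $1$-strongly concave in $\ell_1$. This has two consequences. First, changing the coefficient vector $\lambda v$ by at most $\zeta$ in $\ell_\infty$ moves $p^v$ by at most $\zeta$ in $\ell_1$. Second, a point of $\mathcal P$ whose objective value is within $\zeta^2/2$ of optimal lies within $\zeta$ of the maximizer. The ellipsoid method finds such a point in time polynomial in the input length and $\log(1/\zeta)$.

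So, after discretizing the Gaussians, we can couple the implementation with the exact algorithm. Except with probability $O(d\zeta)$, all the $\xi_t$ agree and each $z_t$ is accurate to $O(\zeta)$ in $\ell_1$. The resulting predictions then agree except with probability $O(n\zeta)$.

Take $\zeta$ to be a small constant times $\epsilon/(NJ)^2$. A run of Algorithm 3 then keeps the same samples as the exact run with probability at least $0.99$. In that case, the correlation of its classifier differs from the exact one by at most $\epsilon/2$. Each run thus reaches correlation $\beta-\epsilon$ with probability at least $0.49$, which suffices for the proof of Theorem 4.

The number of random bits used in one evaluation is polynomial in $N$ and $1/\epsilon$, and does not depend on the query point. Lemma 1 can therefore fix these bits once for all inputs.
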